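# ON LOCATION AND APPROXIMATION OF CLUSTERS OF EMBEDDING DIMENSION ONE: A SHORT PROOF

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giusti, Lecerf, Salvy and Yakoubsohn gave an algorithm for approximating a cluster of zeroes of embedding dimension one of an analytic map. Under explicit conditions on point estimates, and from an initial point close enough to the cluster, it converges quadratically until a stopping test is met. The error in the distinguished coordinate is then bounded in terms of a point estimate that measures the size of the cluster. We give a short self-contained proof of this theorem for the same algorithm and the same constants. It uses only part of the original hypotheses and sharpens the bound at termination. The accompanying location criterion follows from the same lemmas.

**Contents**

- Introduction
- 1\. Local Inverse and Newton's Operator
- 2\. Estimates in One Variable
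- 3\. Cluster Location
- 4\. Cluster Approximation
- References

## Introduction

When $n-1$ of the equations of an analytic system in $n$ unknowns define a smooth curve, the zeroes of the system are those of one function on that curve. Giusti, Lecerf, Salvy and Yakoubsohn [7] turned this reduction into a certified method for clusters of zeroes. Their main result is the convergence theorem [7, Theorem 5.1], which is reproved here as Theorem 4.1. Statement numbers for [6] and [7] are those used in the manuscript version of [7].

**Preliminaries.** The notation follows [7], with a few abbreviations.

*Definitions and Conventions.* Vectors carry the Hermitian norm and multilinear maps the operator norm. Open and closed balls are written $B(a,r)$ and $\bar B(a,r)$. Zeroes are counted with multiplicity. As in [7], analytic maps are understood to be continued to the balls on which their Taylor series converge. We set $1/0=+\infty$, $0^0=1$, and
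$$\psi_j(t):=2(1-t)^{j+1}-1,\qquad N(F;x):=x-DF(x)^{-1}F(x).$$

Let $[F]_a:=\sum_{k\ge0}\|D^kF(a)\|t^k/k!$. Real series are compared coefficientwise. Termwise differentiation and substitution give the two rules of the method of majorants:
$$[F]_a\le M\ \Longrightarrow\ \|D^kF(b)\|\le M^{(k)}(\|b-a\|),\qquad [G\circ F]_a\le [G]_{F(a)}\circ[F-F(a)]_a .$$

*Point Estimates.* Integers $0\le l'\le l<m$ are fixed throughout, and
$$p:=m-l',\qquad q:=m-l,\qquad d:=m+p,\qquad c:=3p/m.$$
When $DF(a)$ is invertible, let $\gamma(F;a):=\sup_{k\ge2}\|DF(a)^{-1}D^kF(a)/k!\|^{1/(k-1)}$. For a function $H$ of one variable, write $H_k:=H^{(k)}/k!$. When $H_m(a)\ne0$, let
$$\beta_{m,l}(H;a):=\max_{1\le j\le m-l}\left|\frac{H_{m-j}(a)}{H_m(a)}\right|^{1/j},\qquad \gamma_m(H;a):=\sup_{j\ge1}\left|\frac{H_{m+j}(a)}{H_m(a)}\right|^{1/j}.$$
We abbreviate $\beta:=\beta_{m,l'}$, so that $\beta\ge\beta_{m,l}$. If $P$ is the Taylor polynomial of $H$ at $a$ up to degree $d-1$, we put $\mathcal B(H,a;b):=\beta(P;b)$. In particular $\mathcal B(H,a;a)=\beta(H;a)$.

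**Main Notation.** The system is $(f,g)$, where $f$ and $g$ are analytic in $(x,y)\in\mathbb C^{n-1}\times\mathbb C$, with values in $\mathbb C^{n-1}$ and $\mathbb C$. At the initial point $(x_0,y_0)$, the matrix $J:=D_xf(x_0,y_0)$ is assumed invertible. Let
$$\Sigma(x,y):=(J^{-1}f(x,y),y),\qquad \Phi:=\Sigma^{-1},\qquad h:=g\circ\Phi,\qquad (\phi(y),y):=\Phi(0,y).$$
The variables of $\Phi$ and $h$ are called $(z,y)$. The branch of $\Phi$ is specified in Proposition 1.1.

**Our Contributions.** The original proof prepares the local inverse and several translation estimates. It then applies the univariate convergence theorem [6, Theorem 4.5] at a point of a cluster that changes with every iteration. Four observations shorten this route.

1. *The moving cluster is unnecessary.* A Schröder step can be analyzed about any center. We expand every function $h(z,\cdot)$ about one fixed point, and locate zeroes only for $z=0$.
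2. *A single inequality replaces the univariate convergence theorem.* Away from the center, the quantity tested by the algorithm is at most $\frac72\beta$ plus $\frac78$ of its threshold. If it exceeds the threshold, it is therefore at most $28\beta$ (Lemma 4.2).
3. *Translation and truncation are the same estimate.* The hypotheses bound $\gamma_m$ on a whole disc, and hence bound the logarithmic derivative of $H_m$. Taylor's formula at orders $m$ and $d$ then replaces Propositions 3.2 and 3.3 and Lemma 3.4 of [7] (Lemma 2.3).
4. *The majorant of the inverse needs only one value.* A nonnegative series bounds each of its terms. This replaces the explicit inversion, the differential equation and the recurrences of [7, Section 2] (Proposition 1.1).

No result of [6] or [7] is used. We rely on the local inverse function theorem, the identity theorem, Taylor's formula and Rouché's theorem in one variable. Sections 1 and 2 contain the lemmas. Section 3 derives the location criterion, and Section 4, which does not depend on Section 3, proves the main theorem.

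**Related Work.** We first indicate what is borrowed, and then mention other approaches.

*Sources.* The reduction to $h$, the algorithm and its constants are due to [7]. Lemma 2.2 is a form of [7, Proposition 3.6]. The treatment of the $x$ coordinates and the closing computations of Sections 4.5 and 4.6 follow [7, Section 5]. Lemma 1.2 is Smale's estimate [2, Chapter 8]. For the radius in Proposition 1.1, see Wang [14] and Dedieu, Kim, Shub and Tisseur [4]. Our proof of it uses Cauchy's majorants with successive approximations, in the manner of Kantorovich [9].

*Univariate Clusters.* Lemma 2.4(a) is Pellet's test [12] in the form given in [6]. The idea that Schröder's operator [13] treats a distant cluster like a multiple zero underlies [15] and [6]. So does the distinction between near and far iterates in Lemma 4.2. Studying such steps through the logarithmic derivative is customary for polynomials. See [1] for a root finder that combines these steps with Pellet's test.

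*Several Variables.* Dedieu and Shub [5] treated simple double zeroes. Li and Zhi [11], and Hao, Jiang, Li and Zhi [8], refine multiple zeroes of corank one by other iterations, and [8] also locates clusters. Burr, Lee and Leykin [3] isolate clusters by inflation. Karapetyants, Kolmogorov and Zapata [10] give a superlinear homotopy endgame in corank one. We know of no proof of the theorem considered here other than that of [7].

## 1. Local Inverse and Newton's Operator

1.1. **Local Inverse.** Consider a base point $\xi$ at which $D\Sigma$ is invertible, and nonnegative numbers satisfying
$$\gamma_x\ge\gamma(\Sigma;\xi),\qquad \sigma_x\ge\|D\Sigma(\xi)^{-1}\|,\qquad [g-g(\xi)]_\xi\le\frac{\lambda_gt}{1-\rho_gt}.\tag{1}$$
Since $\Sigma$ preserves $y$, we have $\sigma_x\ge1$. Put
$$\rho_\Phi:=(3+2\sqrt2)\sigma_x\gamma_x,\qquad \lambda:=\lambda_g\sigma_x,\qquad \rho:=\rho_\Phi+\sigma_x\rho_g,$$
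$$B_\Sigma:=B\big(\xi,(1-\sqrt2/2)/\gamma_x\big),\qquad B_g:=B(\xi,1/\rho_g),\qquad B_h:=B(\Sigma(\xi),1/\rho).$$

**Proposition 1.1.** *The map $\Sigma$ is biholomorphic from $B_\Sigma$ onto an open set containing $B(\Sigma(\xi),1/\rho_\Phi)$. Its inverse $\Phi$ sends $B_h$ into $B_g$, and*
$$[\Phi-\xi]_{\Sigma(\xi)}\le\frac{\sigma_xt}{1-\rho_\Phi t},\qquad [h-g(\xi)]_{\Sigma(\xi)}\le\frac{\lambda t}{1-\rho t}.$$

*Proof.* The inclusion $\Phi(B_h)\subseteq B_g$ and the second majorant follow from the first majorant by evaluation and substitution. The other assertions are clear if $\gamma_x=0$, since $\Sigma$ is then affine.

Suppose $\gamma_x>0$, and translate so that $\xi=\Sigma(\xi)=0$. Write $D\Sigma(0)^{-1}\Sigma=\mathrm{Id}-Q$, where $[Q]_0\le M(t):=\gamma_xt^2/(1-\gamma_xt)$. The numbers $s_0:=(1-\sqrt2/2)/\gamma_x$ and $t_0:=1/\rho_\Phi$ satisfy
$$M'(s_0)=1,\qquad M(s_0)=s_0-\sigma_xt_0=\sigma_xt_0/\sqrt2 .$$
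Thus $\|DQ\|<1$ on the convex set $B_\Sigma$, so $\Sigma$ is injective there, with invertible derivative.

Near $0$ we have $\Phi=D\Sigma(0)^{-1}+Q\circ\Phi$. Let $S_j$ be the part of $[\Phi]_0$ of degree at most $j$. As $Q$ has order at least two,
$$S_0=0,\qquad S_{j+1}\le\sigma_xt+M\circ S_j .$$
By induction, $S_j(t_0)\le s_0$ for all $j$. The series of $\Phi$ therefore converges on $B(0,t_0)$ with values in $B_\Sigma$, and it inverts $\Sigma$ there by the identity theorem. Moreover, each term of $[\Phi]_0$ of degree at least two has value at most $M(s_0)\le\sigma_xt_0$ at $t_0$. Hence the coefficient of $t^k$ is at most $\sigma_x\rho_\Phi^{k-1}$ for every $k\ge1$. $\square$

1.2. **Newton's Operator.** We include the proof of the following classical estimate.

**Lemma 1.2.** *If $F(a)=0$, $\gamma\ge\gamma(F;a)$ and $t:=\gamma\|b-a\|<1-\sqrt2/2$, then $N(F;b)$ is defined and $\|N(F;b)-a\|\le\gamma\|b-a\|^2/\psi_1(t)$.*

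*Proof.* We may assume $DF(a)=\mathrm{Id}$. Expansion at $a$ gives $\|DF(b)-\mathrm{Id}\|\le(1-t)^{-2}-1<1$, so $\|DF(b)^{-1}\|\le(1-t)^2/\psi_1(t)$. It also gives $\|DF(b)(b-a)-F(b)\|\le t\|b-a\|/(1-t)^2$. Multiply the last two bounds. $\square$

## 2. Estimates in One Variable

2.1. **Perturbation of Coefficients.** One comparison serves both for changing $z$ and for truncating a series.

**Lemma 2.1.** *Let $H$ and $G$ be analytic at $a$, with $H_m(a)\neq0$, and put $\delta_k:=|G_k(a)-H_k(a)|/|H_m(a)|$. Assume $\delta_m\le\eta<1$, so that $G_m(a)\ne0$. If $\delta_{m-j}\le E^j$ for $1\le j\le p$, then*
$$|\beta(H;a)-\beta(G;a)|\le\eta\,\beta(G;a)+E.$$
*If instead $\delta_{m+j}\le E^j$ for all $j\ge1$, the same inequality holds with $\gamma_m$ in place of $\beta$.*

*Proof.* Omitting the point $a$, we have $1-\eta\le|G_m/H_m|\le1+\eta$, whence
$$\left|\frac{G_{m-j}}{G_m}\right|\le\frac{\beta(H)^j+E^j}{1-\eta},\qquad \left|\frac{H_{m-j}}{H_m}\right|\le(1+\eta)\beta(G)^j+E^j.$$
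Taking $j$th roots gives $(1-\eta)\beta(G)\le\beta(H)+E$ and $\beta(H)\le(1+\eta)\beta(G)+E$. For $\gamma_m$, replace $m-j$ by $m+j$. $\square$

2.2. **Translation in $z$.** Assume (1). Given $\bar\sigma_m>0$ and $\bar r,r_z\ge0$ with $\rho(\bar r+r_z)<1$, define
$$\begin{aligned}
\bar\mu&:=\frac{\rho}{1-\rho(\bar r+r_z)},&\qquad \Lambda&:=\frac{(m+1)\bar\sigma_m\lambda}{(1-\rho\bar r)(1-\rho(\bar r+r_z))},\\
\varepsilon&:=\Lambda\bar\mu^mr_z,& L&:=\frac m{m+1}\big(\Lambda\bar\mu^{l'}\big)^{1/p}.
\end{aligned}\tag{2}$$
In the notation of [7], $\varepsilon=(\bar\mu\bar e)^m$ and $L=L_{\bar e}^{m/p}$.

**Lemma 2.2.** *Let $\|(z,y)-\Sigma(\xi)\|\le\bar r$ and $s:=\|\tilde z-z\|\le r_z$. Put $H:=h(z,\cdot)$ and $G:=h(\tilde z,\cdot)$. If $|H_m(y)|\ge1/\bar\sigma_m$ and $\varepsilon<1$, then $G_m(y)\ne0$ and*
$$|\beta(H;y)-\beta(G;y)|\le\varepsilon\beta(G;y)+Ls^{1/p},\qquad (1-\varepsilon)\gamma_m(G;y)\le\gamma_m(H;y)+\tfrac{m+2}{m+1}\bar\mu .$$

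*Proof.* Integrate the bound on $\|D^{k+1}h\|/k!$ from Proposition 1.1 along the segment from $(z,y)$ to $(\tilde z,y)$. With $\delta_k$ as in Lemma 2.1, this gives
$$\delta_k\le\bar\sigma_m\int_0^s\frac{(k+1)\lambda\rho^k\,dt}{(1-\rho(\bar r+t))^{k+2}}\le\bar\sigma_m\int_0^s\frac{(k+1)\lambda\bar\mu^k\,dt}{(1-\rho(\bar r+t))^{2}}\le\frac{k+1}{m+1}\Lambda\bar\mu^ks .$$
In particular $\delta_m\le\varepsilon$. For $1\le j\le p$ we have
$$(\Lambda\bar\mu^{m-j}s)^p=(\Lambda\bar\mu^{l'}s)^j(\Lambda\bar\mu^ms)^{p-j}\le(\Lambda\bar\mu^{l'}s)^j.$$
Bernoulli's inequality $1\pm\frac j{m+1}\le(1\pm\frac1{m+1})^j$ now yields $\delta_{m-j}\le(Ls^{1/p})^j$ for these $j$, and $\delta_{m+j}\le(\frac{m+2}{m+1}\bar\mu)^j$ for all $j\ge1$. Apply Lemma 2.1. $\square$

2.3. **Translation in $y$ and Truncation.** Here we take advantage of a bound on $\gamma_m$ that holds along a whole segment.

**Lemma 2.3.** *Suppose that $H$ is analytic, $H_m\ne0$ and $\gamma_m(H;\cdot)\le\gamma$ on a segment $[a,b]$ of length $s$, with $d\gamma s\le1/6$. Put $\omega:=\exp((m+1)\gamma s)\le6/5$ and $\eta:=\omega d\gamma s\le1/5$. Then:*

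a. $\beta(H;b)\le\frac65\big(\beta(H;a)+ms\big)$;

b. *$\mathcal B:=\mathcal B(H,a;b)$ is defined, and $|\beta(H;b)-\mathcal B|\le\eta\,(\mathcal B+ms/2)$.*

*Proof.* On the segment, $|H_m'|=(m+1)|H_{m+1}|\le(m+1)\gamma|H_m|$, so $|H_m|\le\omega|H_m(b)|$. For $k\le m\le I$, Taylor's formula for $H_k$ therefore gives
$$\Big|H_k(b)-\sum_{i=k}^{I-1}\binom ikH_i(a)(b-a)^{i-k}\Big|\le\binom Iks^{I-k}\gamma^{I-m}\,\omega|H_m(b)| .$$

Take $I=m$. Since $\binom ik\le m^{i-k}$ for $i\le m$, we obtain, for $l'\le k<m$,
$$\left|\frac{H_k(b)}{H_m(b)}\right|\le\omega\sum_{i=k}^m\beta(H;a)^{m-i}(ms)^{i-k}\le\omega\big(\beta(H;a)+ms\big)^{m-k}.$$
This proves (a).

Take $I=d$. The sum is then $P_k(b)$, where $P$ is the polynomial defining $\mathcal B$. For $0\le j\le p$ we have $\binom d{m-j}\le d^pm^j/(p+j)!\le d^p(m/2)^j$. Hence
$$|H_{m-j}(b)-P_{m-j}(b)|/|H_m(b)|\le\omega(d\gamma s)^p(ms/2)^j.$$
The right side is at most $\eta$ if $j=0$, and at most $(\eta ms/2)^j$ if $1\le j\le p$. Lemma 2.1 gives (b). $\square$

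2.4. **Pellet's Test and Schröder's Operator.** Both are read from one Laurent expansion. Its center need not lie in a cluster.

**Lemma 2.4.** *Let $H_m(a)\ne0$, $F:=H^{(l)}$, $\Delta\ge\frac qm\beta_{m,l}(H;a)$ and $\Gamma\ge\frac{m+1}{q+1}\gamma_m(H;a)$.*

a. *If $\Delta\Gamma\le1/9$, then $F$ has exactly $q$ zeroes in $\bar B(a,1/(3\Gamma))$, and they lie in $\bar B(a,3\Delta)$.*

b. *If $24\Delta<|y-a|\le1/(24\Gamma)$, then $y':=y-qF(y)/F'(y)$ is defined, and*
$$|y'-a|\le\frac{|y-a|}9,\qquad |y'-a|\le\frac4{3q}\big(\Delta+\Gamma|y'-y|^2\big).$$

*Proof.* Write $F(a+t)=F_q(a)t^q(1+R(t))$, where
$$R(t)=\sum_{j\ge-q,\ j\ne0}c_jt^j,\qquad c_j=\frac{(m+j)!\,q!}{m!\,(q+j)!}\,\frac{H_{m+j}(a)}{H_m(a)} .$$
For $j\ge1$ we have $|c_{-j}|\le\Delta^j$ and $|c_j|\le\Gamma^j$. If $0<\alpha<1$ bounds both $\Delta/|t|$ and $\Gamma|t|$, it follows that
$$|R(t)|<\frac{2\alpha}{1-\alpha},\qquad |tR'(t)|\le\frac{\Delta/|t|+\Gamma|t|}{(1-\alpha)^2}.$$
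The first inequality is strict because only finitely many negative powers occur.

With $\alpha=1/3$, Rouché's theorem applies on every circle $|t|=s>0$ with $3\Delta\le s\le1/(3\Gamma)$. This proves (a).

For (b), take $t=y-a$ and $\alpha=1/24$. Then $F'(y)/F(y)=q(1+w)/t$, where $w:=tR'(t)/(q(1+R(t)))$. Since $(1-\alpha)(1-3\alpha)\ge5/6$,
$$|w|\le\frac6{5q}\Big(\frac\Delta{|t|}+\Gamma|t|\Big)\le\frac1{10}.$$
Thus $y'$ is defined, $t=(1+w)(y-y')$, and $y'-a=w(y-y')$. Both bounds follow from $\frac9{10}|y-y'|\le|t|\le\frac{11}{10}|y-y'|$. $\square$

## 3. Cluster Location

In this section $l'=l$. The deflated functions are $g^{[0]}:=g$ and $g^{[j+1]}:=\det D(f,g^{[j]})/\det D_xf$. The following statement is [7, Theorem 4.1], except that the vector $z'$, obtained there by Newton's iteration, may be arbitrary.

**Theorem 3.1.** *Assume (1) at $\xi=(x_0,y_0)$. Let $\beta_x\ge\|J^{-1}f(\xi)\|$, $z'\in\mathbb C^{n-1}$, $r_z:=\|z'\|$, $\bar r:=\beta_x+r_z$ and $H:=h(z',\cdot)$. With the notation (2), suppose that*
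$$\rho(\bar r+r_z)<1,\qquad |H_m(y_0)|\ge1/\bar\sigma_m,\qquad \varepsilon<1 .$$
*Given $\beta'\ge\beta(H;y_0)$ and $\gamma'\ge\gamma_m(H;y_0)$, put*
$$r_y^-:=\frac{3q}m\,\frac{\beta'+Lr_z^{1/q}}{1-\varepsilon},\qquad r_y^+:=\frac{q+1}{3(m+1)}\,\frac{1-\varepsilon}{\gamma'+\frac{m+2}{m+1}\bar\mu},\qquad r_x^-:=\frac{\sigma_x(\beta_x+r_y^-)}{1-\rho_\Phi(\beta_x+r_y^-)} .$$
*If $r_y^-\le r_y^+$, then $(f,g^{[l]})$ has exactly $q$ zeroes in $B_\Sigma\cap B_g\cap(\mathbb C^{n-1}\times\bar B(y_0,r_y^+))$. They all belong to $\bar B(x_0,r_x^-)\times\bar B(y_0,r_y^-)$.*

*Proof.* Apply Lemma 2.2 with $z=z'$ and $\tilde z=0$, and then Lemma 2.4(a) with $3\Delta=r_y^-$ and $1/(3\Gamma)=r_y^+$. The function $D_y^lh(0,\cdot)$ has exactly $q$ zeroes in $\bar B(y_0,r_y^+)$, all in $\bar B(y_0,r_y^-)$. On the larger disc we have $\bar\mu|y-y_0|<1$, hence $\rho(\beta_x+|y-y_0|)<1$. So $(0,y)\in B_h$ and $\Phi(0,y)\in B_\Sigma\cap B_g$.

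Taking Jacobian determinants in $(J^{-1}f,g^{[j]})\circ\Phi=(z,g^{[j]}\circ\Phi)$ gives $g^{[j+1]}\circ\Phi=D_y(g^{[j]}\circ\Phi)$. The biholomorphism $\Phi$ therefore transforms $(J^{-1}f,g^{[l]})$ into $(z,D_y^lh)$. The required zeroes are thus the points $\Phi(0,y)$ above the $q$ zeroes just found, with the same multiplicities. Finally, Proposition 1.1 gives $\|\Phi(0,y)-\xi\|\le r_x^-$ at these points. $\square$

## 4. Cluster Approximation

4.1. **Algorithm.** The iteration of [7] has three parameters $r_y$, $\mathcal G_y$ and $\mathcal G_z$. Let $\kappa$ be the least integer with $2^\kappa\ge2p$. Step $k$ proceeds from $(x_k,y_k)$ as follows.

1. Compute $x_k':=N^\kappa(f(\cdot,y_k);x_k)$ and $z_k':=J^{-1}f(x_k',y_k)$. Put $H:=h(z_k',\cdot)$.
2. Let $y_k':=y_k-qH^{(l)}(y_k)/H^{(l+1)}(y_k)$. Call it *admissible* if it is defined and $|y_k'-y_k|\le2r_y$.
3. The step is *accepted* if $y_k'$ is admissible and $\mathcal B(H,y_k;y_k')\le\mathcal G_y|y_k'-y_k|^2$. In that case $y_{k+1}:=y_k'$.
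4. Otherwise the step is *rejected*. Then $y_{k+1}:=y_k'$ if $y'_k$ is admissible and $\mathcal B(H,y_k;y_k')<\beta(H;y_k)$, and $y_{k+1}:=y_k$ if not.
5. Put $\mathcal B_k:=\mathcal B(H,y_k;y_{k+1})$. Stop if the step is rejected and $\mathcal B_k>\mathcal G_z\|z_k'\|^{1/p}$. Otherwise set $x_{k+1}:=N(f(\cdot,y_{k+1});x_k)$.

Let $K\le+\infty$ be the index at which the algorithm stops. In [7], acceptance is recorded as $\mathcal F^y_{m,l,l'}=1$, and the inequality in item 5 as $\mathcal F^z_{m,l,l'}=0$.

We list the constants of [7] in full so that the statements can be compared. Nonnegative numbers $r,r_y,\bar\gamma_x,\bar\delta_x,\bar\gamma_m$ and a positive number $\bar\sigma_m$ are given, in addition to those in (1). The constants attached to the curve are
$$l_\phi:=\frac{\sigma_x}{1-\rho_\Phi r},\qquad L_\phi:=1+l_\phi,\qquad u_x:=2\bar\gamma_xL_\phi r,\qquad \nu:=\frac{\bar\gamma_x}{\psi_1(u_x)},$$
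$$L_z:=L_\phi^2\Big(\frac{\nu^{2p-1}\bar\delta_x}{1-u_x}\Big)^{1/p},\qquad r_z:=(L_zr^2)^p,\qquad \bar r:=4r_y .$$
They determine $\varepsilon$ and $L$ through (2). Next, put
$$\theta_0:=\frac{m+1}{q(q+1)},\qquad \theta:=\theta_0+\frac1m,\qquad W(t):=\frac{1-t}{\psi_m(t)},\qquad V(t):=(1-t)^{(l'+1)/p}.$$
Let $u_*$ be the root of $\theta t=\psi_{l+1}(t)$ in $(0,1)$, written $u_{m,l,1}$ in [7]. The thresholds are defined by
$$u:=\bar\gamma_mr_y,\qquad v:=2u,\qquad \tau_0:=d^2W(v),\qquad \tau_1:=1+\frac{dv}{\psi_m(v)},\qquad \Theta:=\frac\theta{\psi_{l+1}(u)},$$
$$\mathcal C:=\tau_0+\tau_1W(u)\frac{V(u)+(2m-1)\Theta}{(1-\Theta u)^2},\qquad \Xi:=\frac{\tau_1W(3u)}{1-\tau_0/\mathcal C}\Big(V(3u)+\frac{2m-1}{u_*}\Big),$$
$$\mathcal G_y:=\mathcal C\bar\gamma_m,\qquad \mathcal G_z:=\frac{2\Xi L}{1-\varepsilon}\Big(1+\frac{c(2m-1)W(u)}{1-\varepsilon}\Big).$$
The constants in the conclusions are
$$A:=c(1+\varepsilon)\Big(\tau_1+\frac{\tau_0}{\mathcal C}\Big),\qquad T_y:=A+\frac{cL}{\mathcal G_z},\qquad T_\beta:=\frac{2\Xi W(u)}{1-\varepsilon}\Big(V(u)+\frac{c(2m-1)}{1-\varepsilon}\Big),$$
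$$L_y:=\max\Big\{A\mathcal G_y\Big(\frac{1+cLL_zr}{1-2A\mathcal G_yr_y}\Big)^2+cLL_z,\ \ T_y\mathcal G_zL_z\Big\},\qquad L_x:=4\nu L_\phi^2+L_\phi L_y .$$
From now on we write $\beta(z,y):=\beta(h(z,\cdot);y)$.

**Theorem 4.1.** *Let $\zeta=(\zeta_x,\zeta_y)$ satisfy $f(\zeta)=0$, with $D_xf(\zeta)$ invertible, and let $(x_0,y_0)\in\bar B(\zeta,r)$. Assume:*

- $(H_1)$ *condition (1) holds at $\xi=\zeta$, $r\le r_y$, and $\rho(\bar r+r_z)<1$;*
- $(H_2)$ *$\gamma(\Sigma;\phi(y),y)\le\bar\gamma_x$ and $\|D\Sigma(\phi(y),y)\|\le\bar\delta_x$ for $|y-\zeta_y|\le r$;*
- $(H_3)$ *$|D_y^mh(0,y)|\ge m!/\bar\sigma_m$ for $|y-\zeta_y|\le\bar r$, and $\varepsilon<1$;*
- $(H_4)$ *$c\,\beta(z,y)\le r_y$ for $\|z\|\le r_z$ and $|y-\zeta_y|\le r$;*
- $(H_5)$ *$\gamma_m(h(z,\cdot);y)\le\bar\gamma_m$ for $\|z\|\le r_z$ and $|y-\zeta_y|\le\bar r$;*
- $(H_6)$ *$u_x<(5-\sqrt{17})/4$, $u<u_*$, and $3u<1-2^{-1/(m+1)}$;*
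- $(H_7)$ *$2A\mathcal G_yr_y<1$ and $L_xr<1$.*

*Then $D_y^{l'}h(0,\cdot)$ has exactly $p$ zeroes in $\bar B(\zeta_y,r_y)$. If $\zeta_y$ lies in their convex hull, the algorithm is well defined and has the following properties.*

a. *For every $k<K$,*
$$\|(x_{k+1},y_{k+1})-\zeta\|\le L_x\|(x_k,y_k)-\zeta\|^2\le r.$$

b. *If $K$ is finite, then*
$$|y_{K+1}-\zeta_y|\le T_y\mathcal B_K,\qquad \mathcal B_K\le\frac{60q}{1-\varepsilon}\,\beta(0,\zeta_y)\le T_\beta\,\beta(0,\zeta_y).$$

Each condition above occurs among the hypotheses $(A_1)$–$(A_{19})$ of [7, Theorem 5.1]. In particular, $(H_7)$ consists of $(A_{17})$ and $(A_{19})$. We do not assume $(A_3)$, $(A_{11})$, $(A_{14})$, $(A_{15})$ or $(A_{18})$. The constant $60q/(1-\varepsilon)$ is new. By (4) below, it is smaller than $T_\beta$ by a factor of at least $(2m-1)/3$.

By $(H_1)$ we have $4\rho_\Phi r<1$, so $\bar B(\zeta,4\sigma_xr)\subseteq B_\Sigma$. The branch $\Phi$ of Proposition 1.1 thus extends the local inverse of $\Sigma$ at $(x_0,y_0)$.

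4.2. **Size of the Constants.** Only rough lower bounds on the thresholds are needed. On $[0,1]$ we have $\psi_m(t)\le(1-t)^{m+1}\le\exp(-(m+1)t)$. By $(H_6)$, it follows that $W\ge1$ on $[0,3u]$, that $\Theta\ge\theta_0$ and $\Theta u<1$, and that
$$\tau_0\ge d^2,\qquad \tau_1\ge1+dv\exp((m+1)v),\qquad \mathcal C\ge d^2+(2m-1)\theta_0\ge m(d+2\theta_0).\tag{3}$$
The last step uses $d\ge m+1$ and $\theta_0\le d/2$.

Since $\psi_{l+1}(u_*)>0$, we have $u_*<1-\sqrt2/2<3/10$. Hence $\Xi\ge\frac{10}3(2m-1)$. Together with $c(2m-1)\ge3p$, this gives
$$\min\Big(T_\beta,\frac{\mathcal G_z}L\Big)\ge\frac{20(2m-1)p}{1-\varepsilon}.\tag{4}$$
Here $L>0$, because $\lambda\rho^{m-1}\ge|D_y^mh(0,\zeta_y)|/m!>0$.

Finally, $A\mathcal C\ge c(\mathcal C+\tau_0)\ge2cd^2\ge6d$. As $(H_7)$ states that $2A\mathcal Cu<1$, we obtain
$$d\,\bar\gamma_mr_y<1/12.\tag{5}$$

4.3. **Uniform Estimates.** Let $\|z\|\le r_z$ and $|y-\zeta_y|\le\bar r$. By $(H_3)$ and Lemma 2.2, $D_y^mh(z,y)\ne0$ and
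$$|\beta(0,y)-\beta(z,y)|\le\varepsilon\beta(z,y)+L\|z\|^{1/p}.\tag{6}$$
By $(H_5)$ and (5), Lemma 2.3 applies to $h(z,\cdot)$, with $\gamma=\bar\gamma_m$, on every segment of length at most $2r_y$ in $\bar B(\zeta_y,\bar r)$.

*The cluster.* Suppose $|y-\zeta_y|\le3r_y$ and $c\beta(0,y)\le3r_y$. Use Lemma 2.4(a) for $h(0,\cdot)$ at $y$, with $l'$ in place of $l$, $3\Delta=c\beta(0,y)$ and $\Gamma=d\bar\gamma_m/2$. By (5), $\Gamma r_y<1/24$. So $D_y^{l'}h(0,\cdot)$ has exactly $p$ zeroes within $4r_y$ of $y$, all of them within $c\beta(0,y)$ of $y$.

By $(H_4)$, the choice $y=\zeta_y$ proves the first assertion of the theorem. For the other $y$, the disc $\bar B(y,c\beta(0,y))$ contains this cluster, and therefore contains $\zeta_y$ by convexity. Thus
$$|y-\zeta_y|\le c\,\beta(0,y)\qquad\text{whenever }|y-\zeta_y|\le3r_y,\tag{7}$$
the case $c\beta(0,y)>3r_y$ being trivial.

*The curve.* We now argue by induction on $k\le K$, assuming that $e:=\|(x_k,y_k)-\zeta\|\le r$. Let $|y-\zeta_y|\le e$. Proposition 1.1 gives
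$$\|(\phi(y),y)-\zeta\|\le l_\phi|y-\zeta_y|,\qquad \|x_k-\phi(y)\|\le L_\phi e.\tag{8}$$
Newton's iteration for $f(\cdot,y)$ from $x_k$ is the same as that for $\Sigma-(0,y)$ from $(x_k,y)$. By $(H_6)$, $\nu L_\phi e\le u_x/\psi_1(u_x)<1$. Hence $(H_2)$ and Lemma 1.2 show that all these iterates exist, with
$$\|N^j(f(\cdot,y);x_k)-\phi(y)\|\le(\nu L_\phi e)^{2^j-1}L_\phi e.\tag{9}$$
Take $y=y_k$ and $j=\kappa$, and expand $\Sigma$ at $(\phi(y_k),y_k)$. Since $2^\kappa\ge2p$,
$$\|z_k'\|\le\frac{\bar\delta_x\|x_k'-\phi(y_k)\|}{1-u_x}\le(L_ze^2)^p\le r_z.\tag{10}$$
Consequently $y_{k+1}$ and $\mathcal B_k$ are defined, and $|y_{k+1}-\zeta_y|\le3r_y$.

4.4. **Rejected Steps.** The next lemma is the central point of the proof.

**Lemma 4.2.** *If step $k$ is rejected, then $m\ge2$ and $\mathcal B_k\le30q\,\beta(z_k',\zeta_y)$.*

*Proof.* Let $H:=h(z_k',\cdot)$. If $m=1$, then $y_k'$ is the zero of the tangent to $H$ at $y_k$. So $\mathcal B(H,y_k;y_k')=0$, and $|y_k'-y_k|=\beta(H;y_k)\le r_y$ by $(H_4)$. The step would be accepted. Hence $m\ge2$.

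In a rejected step, $\mathcal B_k\le\beta(H;y_k)$, and also $\mathcal B_k\le\mathcal B(H,y_k;y_k')$ if $y_k'$ is admissible. Put $\beta_*:=\beta(H;\zeta_y)$, $\Delta:=q\beta_*/m$ and $\Gamma:=\frac{m+1}{q+1}\bar\gamma_m$.

*Case 1:* $|y_k-\zeta_y|\le24\Delta$. Lemma 2.3(a) gives $\beta(H;y_k)\le\frac65(1+24q)\beta_*\le30q\beta_*$.

*Case 2:* $|y_k-\zeta_y|>24\Delta$. By (5), $\Gamma r_y<1/24$, so Lemma 2.4(b) applies at $\zeta_y$. It shows that $y_k'$ is defined and $|y_k'-\zeta_y|\le r_y/9$, so $y_k'$ is admissible. With $s:=|y_k'-y_k|$, it also gives
$$m|y_k'-\zeta_y|\le\tfrac43\big(\beta_*+m\theta_0\bar\gamma_ms^2\big).$$
Put $\mathcal B:=\mathcal B(H,y_k;y_k')$. Apply Lemma 2.3(b) on $[y_k,y_k']$ and then Lemma 2.3(a) on $[\zeta_y,y_k']$:
$$\begin{aligned}
\mathcal B&\le\tfrac54\beta(H;y_k')+\tfrac34md\,\bar\gamma_ms^2\\
&\le\tfrac32\big(\beta_*+m|y_k'-\zeta_y|\big)+\tfrac34md\,\bar\gamma_ms^2\\
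&\le\tfrac72\beta_*+m\big(2\theta_0+\tfrac34d\big)\bar\gamma_ms^2 .
\end{aligned}$$
Since $\theta_0\le d/2$, we have $2\theta_0+\frac34d\le\frac78(d+2\theta_0)$. By (3), therefore,
$$\mathcal B\le\tfrac72\beta_*+\tfrac78\mathcal G_ys^2 .$$
Rejection means that $\mathcal G_ys^2<\mathcal B$. It follows that $\mathcal B\le28\beta_*$. $\square$

4.5. **Proof of Part (a).** Let $s:=|y_{k+1}-y_k|\le2r_y$. Lemma 2.3(b) and (3) give
$$\beta(z_k',y_{k+1})\le\tau_1\mathcal B_k+\tau_0\bar\gamma_ms^2\le(\tau_1+\tau_0/\mathcal C)\max(\mathcal B_k,\mathcal G_ys^2).$$
Combining this with (7) and (6), we obtain, in every branch of the algorithm,
$$|y_{k+1}-\zeta_y|\le A\max(\mathcal B_k,\mathcal G_ys^2)+cL\|z_k'\|^{1/p}.\tag{11}$$

If the step is accepted, the maximum is $\mathcal G_ys^2$. By (10),
$$s\le e+|y_{k+1}-\zeta_y|\le(1+cLL_zr)e+2A\mathcal G_yr_y\,s .$$
Solve for $s$, using $(H_7)$, and substitute in (11). This yields $|y_{k+1}-\zeta_y|\le L_ye^2$.

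If the step is rejected, then either $s=0$ or $y_{k+1}=y_k'$ has failed the test in item 3. The maximum is then $\mathcal B_k$, and (11) implies
$$|y_{k+1}-\zeta_y|\le T_y\max\big(\mathcal B_k,\mathcal G_z\|z_k'\|^{1/p}\big).\tag{12}$$
For $k<K$, this maximum is attained by its second entry. Then (10) gives $|y_{k+1}-\zeta_y|\le T_y\mathcal G_zL_ze^2\le L_ye^2$.

Thus $|y_{k+1}-\zeta_y|\le L_ye^2\le e$ whenever $k<K$, because $L_yr\le L_xr<1$. We may now use (8) and (9) with $y=y_{k+1}$ and $j=1$. They show that $x_{k+1}$ exists and
$$\|(x_{k+1},y_{k+1})-\zeta\|\le(\nu L_\phi^2+l_\phi L_y)e^2\le L_xe^2\le r .$$
This completes the induction and proves (a).

4.6. **Proof of Part (b).** Step $K$ is rejected and $\mathcal B_K>\mathcal G_z\|z_K'\|^{1/p}$. So (12) is the first inequality of (b).

By Lemma 4.2, $m\ge2$. Hence (4) shows that $T:=60q/(1-\varepsilon)$ is at most $T_\beta$ and at most $\mathcal G_z/L$. Lemma 4.2 and (6) now give
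$$\mathcal B_K\le\frac T2\Big(\beta(0,\zeta_y)+L\|z_K'\|^{1/p}\Big)\le\frac T2\,\beta(0,\zeta_y)+\frac12\mathcal B_K .$$
Therefore $\mathcal B_K\le T\beta(0,\zeta_y)\le T_\beta\,\beta(0,\zeta_y)$. $\square$
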